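\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{A Coefficient-Free Hoffman Bound and Finite Termination of the Proximal Point Method for Semialgebraic Convex Functions on Symmetric Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every strictly feasible system of semialgebraic, geodesically convex inequalities on a symmetric Hadamard manifold satisfies a global linear error bound. Apart from the Slater margin, the constant depends only on the manifold and on the degrees of the data. It is independent of the coefficients and of the number of inequalities. The underlying inequality extends the noncommutative duality theorem for scaling problems to all semialgebraic convex problems, nonsmooth and constrained ones included. We deduce coefficient-free termination bounds for the proximal point method. For geometric programs on these manifolds, we show that weak sharp minima are also necessary for finite termination.
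\end{abstract}

\section{Introduction}
Let $M$ be a Hadamard manifold with distance $d$, and let $f:M\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. We study the problem
\begin{equation}\label{P}
\min\, f(p)\quad\text{s.t.}\quad p\in M,
\end{equation}
with optimal value $f_*$ and solution set $U$, possibly empty. Given $p^0\in\dom f$ and parameters $0<\lambda_k\le\lambda$, the proximal point method is
\begin{equation}\label{prox}
p^{k+1}=\operatorname*{argmin}_{p\in M}\Big\{f(p)+\frac{\lambda_k}{2}\,d^2(p,p^k)\Big\}.
\end{equation}
Its convergence was established by Ferreira and Oliveira \cite{FO}; see also \cite{LLM}. Bento and Cruz Neto \cite{BC} showed that it terminates finitely if $U$ is a set of weak sharp minima, a notion due to Burke and Ferris \cite{BF} and brought to manifolds by Li et al.\ \cite{LMWY}.

The Euclidean model for that result is a theorem of Ferris \cite{Ferris}. It owes much of its reach to Hoffman's error bound \cite{Hoffman}, by which every solvable linear program has weak sharp minima. On a curved manifold there are in general no nonconstant affine functions, so one has to ask what replaces Hoffman's theorem. The Euclidean theory is not encouraging. Under Slater's condition, a global linear error bound holds for bounded feasible sets \cite{Robinson} and for convex quadratic inequalities \cite{LL}, but it can fail for a single second-order cone constraint (see \cite{LP} and Remark~\ref{rem:sharp}).

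We show that the situation is much better on symmetric Hadamard manifolds, such as the positive definite matrices, hyperbolic space, and the positive orthant with the logarithmic metric. Convexity alone gives $f(p)-f_*\le d(p,U)\|g\|$ for $g\in\partial f(p)$. Our central result, Theorem~\ref{thm:main}, says that if $f$ is semialgebraic in the matrix coordinates, then the distance can be replaced by a constant:
\begin{equation}\label{intro}
f(p)-f_*\le H\|g\|,\qquad p\in M,\quad g\in\partial f(p).
\end{equation}
This holds even when $U$ is empty, and also for suprema of arbitrarily many such functions of bounded degree. For data of total degree $D$ one can take $H=(2nD)^{O(n)}$ on the $n\times n$ positive definite matrices, and $H=(2D)^{O(1)}$ on hyperbolic space of any dimension. The coefficients of the data play no role, and the exponential dependence on the rank cannot be avoided. The consequences are as follows.
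\begin{itemize}
\item Every system with Slater margin $\sigma$ has a global Hoffman constant $H/\sigma$ (Corollary~\ref{cor:hoffman}).
\item The infimum of a finite semialgebraic convex function is approached along a single geodesic with integer exponents (Theorem~\ref{thm:ray}). This extends the Hilbert--Mumford criterion.
\item Under weak sharp minima with modulus $\alpha$, the method \eqref{prox} terminates within $3\lambda H/\alpha$ iterations, plus a term that is doubly logarithmic in the initial gap (Theorem~\ref{thm:ppa}).
\item Geometric programs on $M$ satisfy a global H\"older error bound without any constraint qualification (Theorem~\ref{thm:holder}). For them the sufficient condition of \cite{BC} is also necessary (Theorem~\ref{thm:iff}).
\end{itemize}

The closest earlier result is the noncommutative duality theorem of B\"urgisser, Franks, Garg, Oliveira, Walter and Wigderson \cite{BFGOWW}. It is \eqref{intro} for the Kempf--Ness function $X\mapsto\langle v,\pi(X)v\rangle$ of a group representation $\pi$, with $1/H$ the weight margin, and it underlies their analysis of scaling algorithms. Like them, we restrict the function to a maximal flat. Their argument then uses that the restriction is a sum of exponentials with positive coefficients. No such structure is available here, and we work instead with the algebraic equation satisfied by an optimal value function. As far as we know, \eqref{intro} is new for general semialgebraic convex functions, even with a constant depending on $f$.

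Section~\ref{sec2} fixes the setting. Section~\ref{sec3} contains the error bounds, and Section~\ref{sec4} applies them to the proximal point method. Section~\ref{sec5} closes with some remarks.

\section{Notation and terminology}\label{sec2}

\subsection{Preliminaries on symmetric Hadamard manifolds}
From now on $M$ is a symmetric Hadamard manifold of rank $r\ge1$. The facts below are standard; see \cite{Helgason}. We realize $M$ as a closed semialgebraic submanifold of some $\R^\nu$, by taking products of the following models.
\begin{itemize}
\item The space $\PP^n$ of positive definite matrices, real symmetric or Hermitian, has the metric $\operatorname{tr}(X^{-1}VX^{-1}W)$ and is embedded by $X\mapsto(X,X^{-1})$.
\item Hyperbolic space $\HH^n$ is the hyperboloid $x_0^2-x_1^2-\dots-x_n^2=1$, $x_0>0$.
\item Any symmetric space $G/K$ of noncompact type is embedded by $hK\mapsto\operatorname{Ad}(h)\operatorname{Ad}(h)^T$.
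\end{itemize}
A flat factor $\R^n$ is realized as $(\PP^1)^n$, that is, in the coordinates $e^{\pm u_i}$ and \emph{not} in linear coordinates. In every case there are a group $G$ of linear maps of $\R^\nu$ acting transitively on $M$ by isometries, a compact semialgebraic subgroup $K$, an integer $\ell\ge1$ and a maximal flat $\iota:\R^r\to M$ with these properties.
\begin{itemize}
\item[(P1)] The map $\iota$ takes affinely parametrized lines to geodesics, and $\ell^{-1}\|u\|_2\le d(\iota(0),\iota(u))\le\ell\|u\|_2$. Its coordinates are linear combinations of the functions $e^{\langle\omega,u\rangle}$ with $\omega\in\mathbb Z^r$, $\|\omega\|_\infty\le\ell$.
\item[(P2)] The group $K$ fixes $\iota(0)$, and $M=K\iota(\R^r)$. Hence any two points of $M$ can be written as $h\iota(0)$ and $h\iota(u)$ with $h\in G$.
\item[(P3)] For each geodesic $\gamma$, the transvections $\tau_t=s_{\gamma(t/2)}\circ s_{\gamma(0)}$ are given by a one-parameter subgroup of $G$ that is diagonalizable over $\R$. Here $s_p$ is the geodesic symmetry at $p$, so that $\tau_t\gamma(0)=\gamma(t)$.
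\end{itemize}
For $\PP^n$ one takes $\iota(u)=\operatorname{diag}(e^{u_1},\dots,e^{u_n})$, and (P2) is simultaneous diagonalization. For $\HH^n$ one takes $\iota(u)=(\cosh u,\sinh u,0,\dots,0)$. For these spaces and all their products, $\ell=1$. In the third model (P2) is the Cartan decomposition, and the $u_i$ are twice the simple roots.

We write $B(p,R)$ for the closed ball and $d_Y$ for the distance to a set $Y$. If $Y$ is closed and convex, $\Pi_Y$ is the projection onto $Y$.

\subsection{Convexity and semialgebraic functions}
Convexity is always understood along geodesics. For $p\in\dom f$, the subdifferential $\partial f(p)$ consists of the $g\in T_pM$ such that $f(q)\ge f(p)+\langle g,\exp_p^{-1}q\rangle$ for all $q\in M$. A nonempty solution set $U$ is a \emph{set of weak sharp minima} with modulus $\alpha>0$ if $f\ge f_*+\alpha d_U$ on all of $M$.

A set is \emph{described} by finitely many real polynomials if it is a Boolean combination of sign conditions on them. Such sets are called semialgebraic.

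\begin{definition}
A function $f:M\to\R\cup\{+\infty\}$ has \emph{complexity at most $D$}, where $D\ge1$, if its epigraph is the intersection of $M\times\R$ with a set described by polynomials whose degrees add up to at most $D$. The class $\mathcal S_D(M)$ consists of the proper functions of the form $\sup_{i\in\mathcal I}f_i$, where $\mathcal I$ is any nonempty set and each $f_i$ is lower semicontinuous, convex and of complexity at most $D$.
\end{definition}

Every proper, lower semicontinuous, convex semialgebraic function lies in some $\mathcal S_D(M)$. Examples are posynomials with integer exponents, Kempf--Ness functions, the operator scaling objective $\det(\sum_iA_iXA_i^T)/\det X$ and the condition number. Their restrictions to closed convex semialgebraic sets are further examples.

We use effective quantifier elimination in the following form.

\begin{proposition}\label{prop:qe}
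There is an absolute constant $c_0$ with the following property. Let $Z\subset\R^r\times\R^2$ be described by at most $s$ polynomials of degree at most $\delta$, where $s,\delta\ge2$. Then the boundary of the projection of $Z$ to $\R^2$ lies in the zero set of a nonzero polynomial of degree at most $(s\delta)^{c_0r}$.
\end{proposition}
\begin{proof}
By \cite[Theorem 14.16]{BPR}, the projection is described by $(s\delta)^{O(r)}$ polynomials of degree $\delta^{O(r)}$. Take the product of those that are not identically zero. Where it does not vanish, all the signs are locally constant.
\end{proof}

We also need three qualitative facts; see \cite{BCR,vdD}.
\begin{itemize}
\item A semialgebraic family of nonempty sets has a semialgebraic selection.
\item A semialgebraic function of $\epsilon>0$ either vanishes for all small $\epsilon$ or equals $(a+o(1))\epsilon^b$ as $\epsilon\to0$, with $a\ne0$ and $b\in\mathbb Q$.
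\item (\L ojasiewicz) If two continuous nonnegative semialgebraic functions $\varphi,\psi$ on a compact semialgebraic set have the same zeros, then $\varphi\le C\psi^\theta$ for some $C>0$ and $\theta\in(0,1]$.
\end{itemize}

\section{Error Bounds and Weak Sharp Minima on Symmetric Hadamard Manifolds}\label{sec3}

\subsection{Semialgebraic convex functions}
The starting point is that a Lipschitz function of $\rho$ which is algebraic in $e^\rho$ has bounded oscillation, however long its domain is.

\begin{proposition}\label{prop:one}
Let $V$ be a $\beta$-Lipschitz function on an interval of $\R$. Suppose that $Q(e^\rho,V(\rho))=0$ on that interval, where $Q$ is a nonzero polynomial of degree at most $E$, with $E\ge1$. Then $\sup V-\inf V\le24E^5\beta$.
\end{proposition}
\begin{proof}
Let $a<b$ be two values of $V$. Write $Q(z,t)=\sum_jc_j(t)z^j$, keeping only the indices with $c_j\not\equiv0$. Since $\deg c_j\le E-j$, these polynomials have at most $E^2$ complex roots in total. The real parts of the roots cut $(a,b)$ into at most $2E^2$ intervals. Let $I$ be the closed middle third of the longest one, so that
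\[
|I|\ge\frac{b-a}{6E^2}.
\]
For $t,t'\in I$ and any root $\zeta$ we have $|t-\zeta|\ge|I|$, and therefore $|t'-\zeta|\le2|t-\zeta|$. So no $c_j$ vanishes on $I$, and each $\log|c_j|$ oscillates by at most $E\log2$ there.

Fix $t_0\in I$ and suppose that $V(\rho)\in I$. The numbers $c_j(V(\rho))e^{j\rho}$ are nonzero, there are at most $E+1$ of them, and their sum is zero. Hence the two largest absolute values among them, with indices $i\ne j$, differ by a factor of at most $E$. This gives
\[
\Big|(i-j)\rho+\log\Big|\frac{c_i(t_0)}{c_j(t_0)}\Big|\Big|\le\log E+2E\log2\le2E.
\]
There are at most $E^2$ pairs $\{i,j\}$, so $V^{-1}(I)$ is covered by at most $E^2$ intervals of length $4E$. Since $V$ is $\beta$-Lipschitz and takes every value in $I$, we get $|I|\le4E^3\beta$. Thus $b-a\le24E^5\beta$.
\end{proof}

We can now prove the central result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, with $H=(2r\ell D)^{cr}$, every $f\in\mathcal S_D(M)$ is bounded below and satisfies the following for all $p\in\dom f$:
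\begin{itemize}
\item[i)] $\displaystyle\min_{B(p,R)}f-f_*\le e^{-R/H}\,(f(p)-f_*)$ for all $R\ge0$;
\item[ii)] $f(p)-f_*\le H\|g\|$ for all $g\in\partial f(p)$;
\item[iii)] $\displaystyle d\big(p,\{f\le t\}\big)\le H\log\frac{f(p)-f_*}{t-f_*}$ whenever $f_*<t\le f(p)$.
\end{itemize}
\end{theorem}
\begin{proof}
Write $f=\sup_if_i$ as in the definition, and take $p,q\in\dom f$. By (P2), $p=h\iota(0)$ and $q=h\iota(\bar u)$ for some $h\in G$ and $\bar u\in\R^r$. The functions $\phi_i(u)=f_i(h\iota(u))$ are convex and lower semicontinuous on $\R^r$.

\emph{Step 1: an algebraic value function.} Let $\phi$ be the maximum of at most $r+1$ of the $\phi_i$, and put
\[
V(\rho)=\min\{\phi(u):\|u\|_\infty\le\rho\},\qquad\rho\ge0.
\]
This function is finite, convex and nonincreasing. The set
\[
W=\{(z,t):z\ge1,\ t\ge V(\log z)\}
\]
is the projection of
\[
Z=\big\{(y,z,t)\in\R^r\times\R^2:\ z\ge1,\ \ zy_j\ge1\text{ and }y_j\le z\text{ for all }j,\ \ \phi(\log y)\le t\big\}.
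\]
The conditions on $y$ and $z$ force $y_j>0$, and $\log y$ is taken coordinatewise.

Let $P(x,t)$ be one of the polynomials describing the epigraph of some $f_i$. By (P1) and the linearity of $h$, the expression
\[
(y_1\cdots y_r)^{\ell D}\,P\big(h\iota(\log y),t\big)
\]
is a polynomial in $(y,t)$ of degree at most $3r\ell D$, and its first factor is positive. Hence $Z$ is described by at most $(r+1)D+2r+1\le5rD$ polynomials of degree at most $3r\ell D$.

Each point $(e^\rho,V(\rho))$ lies on the boundary of $W$. Proposition~\ref{prop:qe} therefore gives a nonzero polynomial $Q$, of degree at most $E=(2r\ell D)^{4c_0r}$, such that $Q(e^\rho,V(\rho))=0$ for all $\rho\ge0$.

\emph{Step 2: exponential decay.} Put $H_0=24E^5$ and let $\rho>0$. Being convex and nonincreasing, $V$ is Lipschitz on $[\rho,\infty)$ with constant $-V'_+(\rho)$. By Proposition~\ref{prop:one}, $V_\infty=\inf V$ is finite and
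\[
V(\rho)-V_\infty\le-H_0V'_+(\rho).
\]
So the locally Lipschitz function $e^{\rho/H_0}(V(\rho)-V_\infty)$ is nonincreasing on $(0,\infty)$. We have $V(0+)\le\phi(0)\le f(p)$ and $V_\infty\le\phi(\bar u)\le f(q)$. It follows that
\begin{equation}\label{decay}
V(\rho)\le T(\rho):=e^{-\rho/H_0}f(p)+(1-e^{-\rho/H_0})f(q),\qquad\rho\ge0.
\end{equation}

\emph{Step 3: arbitrary families.} Fix $\rho\ge0$ and consider the compact convex sets
\[
\{u\in\R^r:\|u\|_\infty\le\rho,\ \phi_i(u)\le T(\rho)\},\qquad i\in\mathcal I.
\]
By \eqref{decay}, any $r+1$ or fewer of them intersect. By Helly's theorem they have a common point $u$, and $d(p,h\iota(u))\le\ell\sqrt r\,\rho$. With $H_1=\ell\sqrt rH_0$ we conclude that
\[
\min_{B(p,R)}f\le e^{-R/H_1}f(p)+(1-e^{-R/H_1})f(q),\qquad R\ge0.
\]
The left side is finite and does not depend on $q$. Taking $R=1$ shows that $f$ is bounded below. Taking the infimum over $q$ gives i), because $H_1\le(2r\ell D)^{cr}$ for $c=20c_0+6$.

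If $g\in\partial f(p)$, then $\min_{B(p,R)}f\ge f(p)-R\|g\|$. Combining this with i) and letting $R\to0$ gives ii). Finally, iii) is i) with $R$ equal to the right side of iii).
\end{proof}

In the rest of the paper $H$ denotes the constant of Theorem~\ref{thm:main}, and $a_+=\max\{a,0\}$.

\begin{corollary}\label{cor:hoffman}
Let $(f_i)_{i\in\mathcal I}$ be any family of lower semicontinuous convex functions of complexity at most $D$. Put $f=\sup_if_i$ and $S=\{f\le0\}$. If $f(\hat p)\le-\sigma<0$ at some point $\hat p$, then
\[
d_S(p)\le H\log\Big(1+\frac{f(p)_+}{\sigma}\Big)\le\frac H\sigma\,f(p)_+,\qquad p\in M.
\]
In particular, $S$ is a set of weak sharp minima for $f_+$ with modulus $\sigma/H$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} iii) with $t=0$, and use $f_*\le-\sigma$.
\end{proof}

Many objectives in applications are logarithms of semialgebraic functions. For them the theorem takes the following form.

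\begin{corollary}\label{cor:log}
Let $F:M\to\R$ be convex, with $e^F\in\mathcal S_D(M)$. Then
\[
1-e^{\inf F-F(p)}\le H\|g\|,\qquad p\in M,\quad g\in\partial F(p).
\]
In particular, a single subgradient of norm less than $1/H$ certifies that $F$ is bounded below.
\end{corollary}
\begin{proof}
Since $e^x\ge1+x$, the vector $e^{F(p)}g$ is a subgradient of $e^F$ at $p$. Apply Theorem~\ref{thm:main} ii).
\end{proof}

\begin{remark}\label{rem:cases}
We record three special cases.

a) For Kempf--Ness functions, Corollary~\ref{cor:log} is the capacity lower bound of \cite{BFGOWW}, with $1/H$ in place of the weight margin.

b) Let $Au\le b$ be a feasible system with an integer matrix $A$, and put $f(u)=\max_ie^{(Au-b)_i}$ on $(\PP^1)^n$. Then $0\le f_*\le1$, and Theorem~\ref{thm:main} iii) with $t=2$ gives $d(u,\{f\le2\})\le H\|(Au-b)_+\|_\infty$. Replace $(u,b)$ by $(Tu,Tb)$, divide by $T$ and let $T\to\infty$. The result is Hoffman's bound, with a constant independent of $b$.

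c) For a bounded set $\mathcal A$ of real $n\times n$ matrices, the search for the best common quadratic Lyapunov function is the minimization over $\PP^n$ of
\[
f(X)=\sup_{A\in\mathcal A}\|X^{1/2}AX^{-1/2}\|_{\rm op}^2 .
\]
Each term is convex by the three lines theorem. Its epigraph, $tX-A^TXA\succeq0$, is described by the coefficients of a characteristic polynomial, so $f\in\mathcal S_{n(n+1)}(\PP^n)$. Hence for $0<\epsilon<1$ there is an $X$ with $f(X)-f_*\le\epsilon(f(I)-f_*)$ and condition number at most $\epsilon^{-2H}$. Here $H=(2n)^{O(n)}$, whatever the set $\mathcal A$ is.
\end{remark}

\begin{remark}\label{rem:sharp}
The results are sharp in the following respects.

a) \emph{The constant must be exponential in the rank.} On $(\PP^1)^r$, with $D\ge2$, let $a_1=-e_1$ and $a_j=De_{j-1}-e_j$ for $j\ge2$. Put $f(u)=\max_je^{\langle a_j,u\rangle}$. Then $f\in\mathcal S_D$ and $f(0)=1$. The $a_j$ are linearly independent, so $f_*=0$. Since $\sum_jD^{r-j}a_j=-e_r$, there is a subgradient at $0$ of norm at most $D^{1-r}$. So any valid constant is at least $D^{r-1}$. Extending by $+\infty$ off the diagonal matrices gives the same example in $\mathcal S_{D+2}(\PP^r)$. Exponentially small margins also occur in tensor scaling \cite{FR}.

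b) \emph{The choice of coordinates matters.} On $\R^2$ in linear coordinates, the function $f=\sqrt{x^2+y^2}-x-1$ is convex, semialgebraic and negative at the origin. At the points $(k^2,2k)$ it stays bounded, while the distance to $\{f\le0\}=\{y^2\le2x+1\}$ tends to infinity.

c) \emph{Slater's condition cannot be dropped, even for polynomials.} On $\HH^2$ let $a=x_0-x_1$, $y=x_2$ and $f=ay^2$. Along unit speed geodesics $a''=a$ and $y''=y$. Also $|a'|\le a$, because $a$ stays positive. Thus
\[
f''=3ay^2+4a'yy'+2a(y')^2\ge0,
\]
so $f$ is convex, with $U=\{y=0\}$. At the points with $y=k$ and $a=k^{-3}$ we have $f\to0$, but $d_U=\operatorname{arsinh}k\to\infty$.
\end{remark}

The next theorem describes how an unattained infimum is approached. Its proof depends on the fact that $H$ does not involve the coefficients.

\begin{theorem}\label{thm:ray}
Let $f:M\to\R$ be convex and semialgebraic. Then there are $h\in K$, $u\in\R^r$ and $w\in\mathbb Z^r$ such that
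\[
\inf_{t\in\R}f\big(h\iota(u+tw)\big)=f_*.
\]
\end{theorem}
\begin{proof}
The value $f_*$ is finite by Theorem~\ref{thm:main}. By (P2) and semialgebraic selection, there are $h_\epsilon\in K$ and $y_\epsilon\in(0,\infty)^r$, semialgebraic in $\epsilon>0$, with $f(h_\epsilon\iota(\log y_\epsilon))\le f_*+\epsilon$. As $\epsilon\to0$, the bounded semialgebraic curve $h_\epsilon$ has a limit $h\in K$. The leading terms of the coordinates of $y_\epsilon$ give $w\in\mathbb Z^r$ and an integer $m\ge1$ such that
\[
\log y_\epsilon=u_\epsilon+\frac{\log(1/\epsilon)}{m}\,w,\qquad u_\epsilon\to u\in\R^r .
\]
Put $\psi_\epsilon(t)=f(h_\epsilon\iota(u_\epsilon+tw))$, so that $\inf\psi_\epsilon\le f_*+\epsilon$. These are convex functions on $\R=\PP^1$. Since $w$ is a fixed integer vector, (P1) shows that their complexity is bounded independently of $\epsilon$. Theorem~\ref{thm:main} i) gives an $H'$, independent of $\epsilon$, with
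\[
\min_{[-R,R]}\psi_\epsilon\le e^{-R/H'}\psi_\epsilon(0)+(1-e^{-R/H'})(f_*+\epsilon).
\]
A finite convex function is continuous, so $\psi_\epsilon(t)\to f(h\iota(u+tw))$ uniformly on $[-R,R]$. Let $\epsilon\to0$, and then $R\to\infty$.
\end{proof}

For a Kempf--Ness function with $f_*=0$, this is the Hilbert--Mumford criterion, proved over $\R$ by Birkes \cite{Birkes}. In linear coordinates the statement is false: the function $\sqrt{x^2+y^2}-x+\sqrt{1+y^2}-y$ has infimum $0$ on $\R^2$ and a positive infimum on every line.

\subsection{Geometric programs}
We now single out a class for which Slater's condition is unnecessary.

\begin{definition}
A \emph{geometric program} on $M$ is the minimization of $F=\max_{1\le i\le m}F_i$, where each $F_i$ is convex and $f_i=e^{F_i}$ is the restriction to $M$ of a polynomial.
\end{definition}

Posynomials with integer exponents and Kempf--Ness functions are admissible $f_i$. A feasible system $F_i\le0$ is covered by adding the function $0$ to the list. For a set $J$ of indices we write $\varrho_J=\max\{0,\ F_i:i\in J\}$.

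We call a nonempty closed set $Y\subset M$ a \emph{subspace} if it contains the complete geodesic through any two of its points. A subspace is convex. It is invariant under the symmetries at its points, and hence under the transvections along its geodesics. These transvections can move any point of $Y$ to any other.

\begin{proposition}\label{prop:gp}
For a geometric program, the following statements hold:
\begin{itemize}
\item[i)] the $F_i$ are Lipschitz on $M$, with some constant $L$;
\item[ii)] if $F_i$ vanishes on a nondegenerate segment of a geodesic $\gamma$, then it vanishes on $\gamma$ and is invariant under the transvections along $\gamma$;
\item[iii)] let $Y$ be a semialgebraic subspace containing a point at which $F_i<0$ for all $i\in J$, and let $S=\{p\in Y:\varrho_J(p)=0\}$. Then $d_S\le C\varrho_J$ on $Y$ for some $C$.
\end{itemize}
\end{proposition}
\begin{proof}
By (P1) and (P2), along any unit speed geodesic $f_i$ is a finite linear combination of exponentials $e^{at}$ with $|a|\le L$, where $L$ does not depend on the geodesic. Its logarithm is convex and at most $L|t|+O(1)$, so all its slopes lie in $[-L,L]$. This proves i).

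The first assertion of ii) follows from analyticity. For the second, take $p\in M$. The distance $d(\tau_tp,\gamma(t))$ is constant, so $t\mapsto f_i(\tau_tp)$ is bounded on $\R$ by i). By (P3) this function is a finite linear combination of real exponentials. Hence it is constant.

For iii) we may assume $J\ne\emptyset$. Apply Corollary~\ref{cor:hoffman} to the functions $f_i-1$, $i\in J$, set equal to $+\infty$ off $Y$, with some margin $\sigma\in(0,1)$. By Bernoulli's inequality, on $Y$ we have
\[
d_S\le H\log\Big(1+\frac{e^{\varrho_J}-1}{\sigma}\Big)\le\frac H\sigma\,\varrho_J. \qedhere
\]
\end{proof}

The induction in the next proof follows the pattern used by Wang and Pang \cite{WP} for convex quadratic inequalities.

\begin{theorem}\label{thm:holder}
If a geometric program has a nonempty solution set $U$ and optimal value $F_*$, then there are $C>0$ and $\theta\in(0,1]$ such that
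\[
d_U\le C\big((F-F_*)+(F-F_*)^\theta\big)\quad\text{on }M.
\]
\end{theorem}
\begin{proof}
After rescaling the $f_i$ we may assume $F_*=0$. We prove the following claim by induction on $|J|$. If $Y$ is a semialgebraic subspace and $S=\{p\in Y:\varrho_J(p)=0\}$ is nonempty, then $d_S\le C(\varrho_J+\varrho_J^\theta)$ on $Y$ for some $C$ and $\theta$. The theorem is the case $Y=M$, $J=\{1,\dots,m\}$.

Call a set $I$ of indices \emph{strict} if some point of $Y$ satisfies $F_i<0$ for all $i\in I$. If $J$ is strict, which includes $J=\emptyset$, the claim is Proposition~\ref{prop:gp} iii). Otherwise choose a minimal subset $I\subset J$ that is not strict. It is nonempty. Put
\[
Y'=\{p\in Y:\varrho_I(p)=0\}\supset S.
\]
Every $F_j$ with $j\in I$ vanishes on $Y'$. Indeed, suppose that $p\in Y'$ and $F_j(p)<0$. By minimality there is $q\in Y$ with $F_i(q)<0$ for all $i\in I\setminus\{j\}$. Moving slightly from $p$ towards $q$ would show that $I$ is strict.

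The set $Y'$ is closed and convex, so Proposition~\ref{prop:gp} ii) shows that it is a semialgebraic subspace. It also shows that the transvections along the geodesics of $Y'$ preserve $\varrho_I$, as well as $Y$ and $Y'$.

Fix $\bar p\in Y'$. On compact sets the Riemannian distance is comparable to that of $\R^\nu$, and $\varrho_I$ is comparable to $\max_{i\in I}(f_i-1)_+$. The \L ojasiewicz inequality therefore gives $d_{Y'}\le C_1\varrho_I^{\theta_1}$ on $Y\cap B(\bar p,1)$. By moving $\Pi_{Y'}(p)$ to $\bar p$ with a transvection, we obtain the same bound at every $p\in Y$ with $d_{Y'}(p)\le1$. If $d_{Y'}(p)>1$, convexity of $\varrho_I$ on the segment from $\Pi_{Y'}(p)$ to $p$ gives $d_{Y'}(p)\le C_1^{1/\theta_1}\varrho_I(p)$. Thus
\begin{equation}\label{tube}
d_{Y'}\le C_2(\varrho_J+\varrho_J^{\theta_1})\quad\text{on }Y.
\end{equation}
For $p\in Y$ and $p'=\Pi_{Y'}(p)$ we have
\[
d_S(p)\le d_{Y'}(p)+d_S(p'),\qquad\varrho_{J\setminus I}(p')\le\varrho_J(p)+Ld_{Y'}(p).
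\]
The induction hypothesis for $Y'$ and $J\setminus I$ bounds $d_S(p')$, with some exponent $\theta_2$. Together with \eqref{tube}, this proves the claim with $\theta=\theta_1\theta_2$.
\end{proof}

\section{Proximal Point and Finite Termination}\label{sec4}
Let $\{p^k\}$ be generated by \eqref{prox}, and put $g^{k+1}=\lambda_k\exp^{-1}_{p^{k+1}}p^k$. It is known \cite{FO,LLM} that the sequence is well defined, that $g^{k+1}\in\partial f(p^{k+1})$, and that $d(p^k,\bar p)$ is nonincreasing for each $\bar p\in U$. The subgradient inequalities at $p^{k+1}$ and $p^k$ give
\begin{equation}\label{descent}
\frac{\|g^{k+1}\|^2}{\lambda}\le\|g^{k+1}\|\,d(p^k,p^{k+1})\le f(p^k)-f(p^{k+1})\le\|g^k\|\,d(p^k,p^{k+1}),
\end{equation}
where the last inequality requires $k\ge1$. The next proposition is the mechanism behind \cite{Ferris,BC}.

\begin{proposition}\label{prop:drop}
If $U$ is a set of weak sharp minima with modulus $\alpha$ and $p^{k+1}\notin U$, then $f(p^k)-f(p^{k+1})\ge\alpha^2/\lambda$.
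\end{proposition}
\begin{proof}
We have $\alpha d_U(p^{k+1})\le f(p^{k+1})-f_*\le\|g^{k+1}\|d_U(p^{k+1})$. So $\|g^{k+1}\|\ge\alpha$, and \eqref{descent} applies.
\end{proof}

The usual rate for \eqref{prox} is $O(\lambda d_U^2(p^0)/k)$; see \cite{BFM}. In the semialgebraic case, $d_U(p^0)$ can be replaced by $H$ after a short initial phase.

\begin{theorem}\label{thm:ppa}
Let $f\in\mathcal S_D(M)$ and
\[
k_0=\Big\lceil\log_2\log_2\Big(2+\frac{f(p^0)-f_*}{\lambda H^2}\Big)\Big\rceil .
\]
\begin{itemize}
\item[i)] Whether or not $U$ is empty, $f(p^{k_0+j})-f_*\le2\lambda H^2/(j+1)$ for all $j\ge0$.
\item[ii)] If $U$ is a set of weak sharp minima with modulus $\alpha$, then $p^k\in U$ for all $k>k_0+3\lambda H/\alpha$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $e_k=(f(p^k)-f_*)/(\lambda H^2)$. By \eqref{descent} and Theorem~\ref{thm:main} ii),
\[
e_{k+1}+e_{k+1}^2\le e_k .
\]
In particular $e_{k+1}\le\sqrt{e_k}$, and so $e_{k_0}\le2$. Since
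\[
\frac2{j+2}+\frac4{(j+2)^2}\ge\frac2{j+1},
\]
induction gives $e_{k_0+j}\le2/(j+1)$. This is i).

For ii), take $j=\lfloor\lambda H/\alpha\rfloor$. By i), $f(p^{k_0+j})-f_*\le2\alpha H$. If $k\ge k_0+j$ and $p^k\notin U$, then no earlier iterate lies in $U$. Proposition~\ref{prop:drop} then gives $(k-k_0-j)\alpha^2/\lambda\le2\alpha H$, and hence $k\le k_0+3\lambda H/\alpha$.
\end{proof}

In the setting of Corollary~\ref{cor:hoffman}, we can apply ii) to $f_+$ with $\alpha=\sigma/H$. The method then finds a feasible point within $k_0+3\lambda H^2/\sigma+1$ iterations, however many inequalities there are and wherever the Slater point lies.

Our last result is a converse of the theorem of \cite{BC}.

\begin{theorem}\label{thm:iff}
Consider a geometric program with nonempty solution set $U$, and fix parameters $0<\lambda_k\le\lambda$. The proximal point method for $F$ terminates finitely from every starting point if and only if $U$ is a set of weak sharp minima.
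\end{theorem}
\begin{proof}
Sufficiency follows from Proposition~\ref{prop:drop}. For necessity, assume $F_*=0$. Let $I$ be the set of indices for which $F_i$ vanishes on $U$, and let $J$ be its complement. For each $i\in J$ some point of $U$ has $F_i<0$. Taking successive midpoints of these points, we find $\bar p\in U$ with $F_i(\bar p)<0$ for all $i\in J$. In particular $I\ne\emptyset$.

The function $\Phi=\max_{i\in I}F_i$ coincides with $F$ on an open ball $B$ centered at $\bar p$. By convexity, $\Phi\ge0$ on $M$. Let $Y=\{\Phi=0\}$, so that $Y\cap B=U\cap B$. A segment from $\bar p$ to another point of $Y$ starts inside $U$. By Proposition~\ref{prop:gp} ii), every $F_i$ with $i\in I$ therefore vanishes on $Y$. The same statement then shows that $Y$ is a semialgebraic subspace whose transvections preserve $\Phi$.

Let $A=\partial\Phi(\bar p)$, and let $\Sigma$ be the closure of $\{a/\|a\|:a\in A,\ a\ne0\}$. The continuous function $v\mapsto\max_{a\in A}\langle a,v\rangle$ is positive on the compact set $\Sigma$, so it is bounded below there by some $\alpha>0$. Using the transvections we obtain
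\begin{equation}\label{cone}
\max_{a\in\partial\Phi(q)}\langle a,g\rangle\ge\alpha\|g\|,\qquad q\in Y,\quad g\in\partial\Phi(q).
\end{equation}

Start the method at $p^0\in B\setminus Y$. The iterates stay in $B$, where $\partial F=\partial\Phi$. By hypothesis there is a $k$ with $p^k\notin Y$ and $p^{k+1}\in Y$. For $j\le k$ we have $p^j\ne p^{j+1}$, so we can put
\[
s_j=\frac{F(p^j)-F(p^{j+1})}{d(p^j,p^{j+1})}.
\]
The vector $g^{k+1}\in\partial\Phi(p^{k+1})$ points towards $p^k$. So \eqref{cone} and the subgradient inequality give $s_k\ge\alpha$. By \eqref{descent}, $s_{j-1}\ge\|g^j\|\ge s_j$ for $1\le j\le k$. Hence every $s_j$ is at least $\alpha$, and summing gives $\Phi(p^0)\ge\alpha d_Y(p^0)$.

Thus $\Phi\ge\alpha d_Y$ on $B$. The transvections extend this inequality to a tube of positive radius around $Y$, and convexity extends it to $M$. Finally, Proposition~\ref{prop:gp} iii) applies to $Y$ and $J$, and gives $d_U\le CF$ on $Y$. For $p\in M$ and $p'=\Pi_Y(p)$ it follows that
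\[
d_U(p)\le d_Y(p)+CF(p')\le(1+CL)\,d_Y(p)+CF(p)\le\Big(\frac{1+CL}{\alpha}+C\Big)F(p). \qedhere
\]
\end{proof}

\section{Final Remarks}\label{sec5}
On a symmetric Hadamard manifold, semialgebraic convex inequalities take over the part that linear inequalities play in Hoffman's theorem. The degrees correspond to the matrix, and the coefficients correspond to the right-hand side. This provides a large class of Riemannian problems with weak sharp minima and an a priori modulus.

The results do not cover objectives built from the Riemannian distance in rank at least two, and Remark~\ref{rem:sharp} b) shows that they cannot. We have not determined the best constant in Theorem~\ref{thm:main}. On $(\PP^1)^r$ it lies between $D^{r-1}$ and $(2rD)^{cr}$. It would be useful to know for which nonsmooth problems, such as the one in Remark~\ref{rem:cases} c), it is polynomial in the rank.

\end{document}
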